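# Approximating Random Utility Models with Too Few Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Narita, and Saito showed that random-coefficient discrete choice models approximate all random utility models arbitrarily well exactly when the characteristic vectors are affinely independent. We determine how small the error can be when they are not. Let the characteristics of $n$ alternatives have affine dimension $n-1-d$ with $d\ge1$. Measure error by the largest total variation distance over a collection of choice sets that includes all pairs and triples. The worst-case error is then at least a constant multiple of $\frac1n\max\{1,\,d\log d/\log n\}$. This holds for every shock distribution with atomless differences that is fixed before the target, even with menu-independent fixed effects. Suitably chosen characteristics attain this order without fixed effects. If all choice sets are included and $d$ outgrows every power of $\log n$, the optimal constant tends to one. In particular, a fixed accuracy $\delta\in(0,1)$ on all choice sets requires $(1-\delta+o(1))n$ characteristics, and this number suffices.

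## 1 Introduction

Mixed logit and other random-coefficient additive random utility models (ARUMs) describe a population through a distribution of tastes over a list of characteristics. The length of this list limits the choice behavior that the model can produce. Chang, Narita, and Saito (2022, revised 2026; henceforth CNS) identify when there is no limitation. By their Theorem 1, every random utility model can be approximated arbitrarily well if and only if the characteristic vectors are affinely independent. With $n$ alternatives, this takes at least $n-1$ characteristics.

Applications commonly use fewer. In that case the theorem says that the error is positive, but gives no bound on its size. It leaves open that a short list of well-chosen characteristics, helped by fixed effects and a well-chosen shock distribution, makes the error negligible.

We settle this question up to a universal constant. Call $d=n-1-\dim\operatorname{aff}\{x_j\}$ the *deficiency* of the characteristic vectors $x_j$, so that affine independence means $d=0$. We measure error by the largest total variation distance across choice sets, which, as in CNS, include all pairs and triples. For every $1\le d\le n-1$, Theorem 1 shows that the smallest worst-case error among characteristics of deficiency $d$ has order

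$$
\frac1n\max\Big\{1,\ \frac{d\log d}{\log n}\Big\}.
$$

The lower bound applies to all characteristics and allows menu-independent fixed effects. It is uniform over shock distributions with atomless differences, so neither absolute continuity nor convex support is needed. The upper bound uses explicit characteristics and no fixed effects. When all choice sets are included and $\log d/\log\log n\to\infty$, the two bounds agree to a factor $1+o(1)$.

For approximation on all choice sets, there are three consequences. First, with $K\le n-1$ characteristics the optimal error is $1-K/n+o(1)$. Second, if $K=n-n^{\alpha}$ with $0<\alpha<1$, the optimal error is asymptotically only $\alpha(1-K/n)$. Third, fixed effects change neither formula, although they add $n-1$ free parameters.

Section 2 sets out the model and Section 3 states the results. The appendix contains the proofs.

### Related Literature

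CNS is the closest work. Besides the characterization above, they give algorithms that compute the error for a given target and given characteristics. We borrow their idea of mixing a ranking with its reverse and cancelling the fixed effects by subtraction. McFadden and Train (2000) prove universal approximation with polynomials of unrestricted degree. Norets and Takahashi (2013) show that fixed effects suffice on a single choice set.

Chierichetti, Kumar, and Tomkins (2021) show that the number of logit components needed to approximate a general random utility model is linear in $n$, up to logarithmic factors. Their components have unrestricted utilities. We allow any number of components and restrict the space of utilities. Bounds relating dimension to accuracy are also known for Euclidean preferences (Thorburn, Polukarov, and Ventre, 2023) and for triplet embeddings (Arvanitakis, Chatziafratis, and Luo, 2026). Those bounds concern misordered comparisons, whereas ours concern choice probabilities.

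The counting of linearly representable rankings goes back to Cover (1967); see also Kabluchko, Vysotsky, and Zaporozhets (2017). We use Zaslavsky's (1977) formula, read in terms of permutations as in Dorpalen-Barry, Kim, and Reiner (2022). The weights in Lemma 5 are Kerov's (1993) transition probabilities. Lemma 6 uses the Steinitz lemma and the Fourier method of Esseen and Halász (see Halász, 1977). Proposition 1 rests on the evenness condition of Gale (1963).

## 2 Model

Logarithms are natural throughout.

**Alternatives and choice sets:** The set $J$ has $n\ge3$ elements. The collection $\mathcal D$ of nonempty subsets of $J$ includes every subset of size two or three.

**Characteristics:** Each $j\in J$ has a vector $x_j\in\mathbb R^K$. The deficiency of $x=(x_j)_{j\in J}$ is $d=n-1-\dim\operatorname{aff}\{x_j:j\in J\}$. Thus $d\ge n-1-K$.

**Random utility models:** For a strict ranking $\pi$ of $J$, let $\rho^\pi(D,\cdot)$ put probability one on the $\pi$-best element of $D$. The set $\mathcal P_r$ of random utility models is the convex hull of the functions $\rho^\pi$.

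**Shocks:** Let $\mathcal M$ be the set of Borel probability measures on $\mathbb R^J$ under which $\varepsilon_j-\varepsilon_l$ is atomless whenever $j\ne l$. It contains the *standard* measures of CNS, which are absolutely continuous and have convex support.

**Definition 1.** Fix $\mu\in\mathcal M$ and fixed effects $\eta\in\mathbb R^J$. A *random-coefficient ARUM* is a random vector

$$U_j=\beta\cdot x_j+\eta_j+\varepsilon_j,\qquad j\in J,$$

where $\varepsilon\sim\mu$, and $\beta$ is independent of $\varepsilon$ with an arbitrary distribution. Its choice probabilities are $\rho(D,j)=\Pr(U_j>U_l\text{ for all }l\in D\setminus\{j\})$. We write $\mathcal P_{ra}(\eta|\mu)$ for the set of these functions.

**Definition 2.** Let $\Delta(\rho,\rho')=\max_{D\in\mathcal D}\frac12\sum_{j\in D}|\rho(D,j)-\rho'(D,j)|$. The *worst-case error with fixed effects* is

$$
\mathcal E(x,\mu)=\sup_{\rho\in\mathcal P_r}\ \inf_{\eta\in\mathbb R^J}\ \inf_{\rho'\in\mathcal P_{ra}(\eta|\mu)}\Delta(\rho,\rho').
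$$

The *worst-case error without fixed effects*, $\mathcal E_0(x,\mu)$, is defined in the same way with $\eta=0$.

Thus $x$ and $\mu$ are specified first, while $\eta$ and the distribution of $\beta$ are fitted to the target. Clearly $\mathcal E\le\mathcal E_0$.

## 3 Main Result

Put $\psi(n,0)=0$ and

$$\psi(n,d)=\frac1n\max\Big\{1,\frac{d\log d}{\log n}\Big\}\qquad(1\le d\le n-1).$$

**Theorem 1.** *There are universal constants $c,C>0$ such that (i) and (ii) hold for all $n\ge3$, all $0\le d\le n-1$, and every $\mathcal D$ that includes the pairs and triples.*

*(i) There are characteristics $x$ of deficiency $d$, with $K=n-1-d$, such that $\mathcal E_0(x,\mu)\le C\,\psi(n,d)$ for every $\mu\in\mathcal M$.*

*(ii) For all characteristics $x$ of deficiency $d$ and every $\mu\in\mathcal M$, we have $\mathcal E(x,\mu)\ge c\,\psi(n,d)$.*

*(iii) Suppose $\mathcal D=2^J\setminus\{\emptyset\}$. Along any sequence with $n\to\infty$ and $\log d/\log\log n\to\infty$, statement (i) holds with $C=1+o(1)$ and statement (ii) holds with $c=1-o(1)$.*

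**Corollary 1.** *Let $\mathcal D=2^J\setminus\{\emptyset\}$, fix $\delta\in(0,1)$, and choose any $\mu\in\mathcal M$ for each $n$. The least $K$ for which some characteristics in $\mathbb R^K$ satisfy $\mathcal E(x,\mu)\le\delta$ is $(1-\delta+o(1))n$. The same holds for $\mathcal E_0$.*

**Remark 1.** If $d=0$, Lemma 1 below gives $\mathcal E_0(x,\mu)=0$ for every $x$. Together with (ii), this extends to all of $\mathcal M$ the CNS equivalence between affine independence and zero error.

Our hard target may depend on $\mu$, whereas CNS exhibit one target with positive error under every standard $\mu$. The dependence is unavoidable for a bound that is uniform in $\mu$. Any single target can be approximated with $\beta=0$ by a full-support density that gives each ranking nearly its target probability.

### 3.1 Characteristics with Small Error

To imitate a ranking, we let each consumer move a small random set of alternatives to the bottom and order the rest correctly. If each alternative is rarely moved, the choice from each set is rarely affected. Polynomials permit this.

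**Proposition 1.** *Let $x_j=(t_j,t_j^2,\dots,t_j^K)$, where the $t_j$ are distinct real numbers and $K\le n-1$. Then $\mathcal E_0(x,\mu)\le(n-K+1)/n$ for every $\mu\in\mathcal M$.*

Here $d=n-1-K$, so the bound is $(d+2)/n$. On all choice sets it is asymptotically optimal when $d=n^{1-o(1)}$. For smaller $d$, we improve on it by letting the identities of the moved alternatives encode the order of $d$ other alternatives.

### 3.2 Targets with Large Error

The first term of the lower bound has an explicit constant.

**Proposition 2.** *If $d\ge1$, then $\mathcal E(x,\mu)\ge1/(160n)$ for every $\mu\in\mathcal M$.*

The lower bounds can also be applied to subsets of $J$. For example, three alternatives with collinear characteristics force an error of at least $1/480$, whatever $n$ is. Hence Theorem 1(i) cannot hold for all characteristics.

For Proposition 2 and Theorem 1(ii), the target is an equal mixture of a ranking and its reverse, and the error appears on a pair or a triple. The sharp constant in (iii) uses more rankings and larger choice sets. Outside the range of (iii), we determine the order of the error but not its constant.

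# Appendix: Proofs

Let
$$L=\{(\beta\cdot x_j+a)_{j\in J}:\beta\in\mathbb R^K,\ a\in\mathbb R\}.$$
This subspace of $\mathbb R^J$ has codimension $d$. Write $j\succ_\pi l$ if $\pi$ ranks $j$ above $l$. The *chamber* of $\pi$ is the open convex cone $\mathcal C_\pi=\{u:u_j>u_l\text{ whenever }j\succ_\pi l\}$. We abbreviate $\psi(n,d)$ to $\psi$.

## A Proofs of Theorem 1(i) and Proposition 1

**Lemma 1.** *Suppose that for each $\pi$ there is a random set $S\subseteq J$ with $\Pr(j\in S)\le\delta$ for all $j$. Suppose also that, for each value of $S$, some $u\in L$ orders $J\setminus S$ strictly as $\pi$ does and places $S$ strictly below $J\setminus S$. Then $\mathcal E_0(x,\mu)\le\delta$ for every $\mu\in\mathcal M$.*

*Proof.* Draw $\pi$ from a distribution that generates the target, and then draw $S$. Let $\beta$ be $\lambda$ times a coefficient vector of the corresponding $u$. In any $D$, the $\pi$-best alternative lies outside $S$ with probability at least $1-\delta$. On that event, the model chooses it with probability tending to one as $\lambda\to\infty$. The coupling inequality for total variation gives the result. ∎

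**Lemma 2.** *Let $K=n-1-d$. Let $p,q,h,k,t$ be positive integers with $t\le d$, $q^h>2d$, and $tk\ge h(d-t)$. Put $B=(p+q)^k$ and suppose $K>(t+1)B$. Then some characteristics in $\mathbb R^K$ of deficiency $d$ satisfy, for every $\mu\in\mathcal M$,*

$$\mathcal E_0(x,\mu)\le\Big(1+\frac qp\Big)^k\frac{t+1}{K-(t+1)B}.$$

### A.1 Proof of Proposition 1

The claim is trivial for $K\le1$. Otherwise, label the alternatives so that $t_1<\dots<t_n$. Let $R$ be a uniformly random block of $2\lfloor K/2\rfloor$ cyclically consecutive indices.

The polynomial $\prod_{l\in R}(t-t_l)$ vanishes at $t_j$ for $j\in R$ and has one strict sign at all the other $t_j$. Add a large multiple of it, of suitable sign, to an interpolating polynomial of degree less than $|R|$ that orders $R$ as $\pi$ does. Lemma 1 then applies with $S=J\setminus R$ and $\delta=1-2\lfloor K/2\rfloor/n$. ∎

### A.2 Proof of Theorem 1(i)

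If $d=0$, then $L=\mathbb R^J$, and Lemma 1 applies with $S=\emptyset$. If $d\ge n^{1/100}$, Proposition 1 gives the bound $(d+2)/n\le300\psi$.

Suppose $1\le d<n^{1/100}$. Since $\mathcal E_0\le1\le n\psi$, we may assume that $n$ is large. Apply Lemma 2 with

$$h=1,\quad q=2d+1,\quad p=dq,\quad k=\min\Big\{d,\Big\lfloor\frac{\log n}{6\log(2d)}\Big\rfloor\Big\},\quad t=\lceil d/k\rceil.$$

Then $(1+q/p)^k\le e$ and $B\le(2d)^{3k}\le\sqrt n$, so $K-(t+1)B\ge n/2$. Finally, $t\le1+12d\log(2d)/\log n=O(n\psi)$. ∎

### A.3 Proof of Lemma 2

Divide $J$ into an anchor $o$, dependent alternatives $1,\dots,d$, and $K$ *carriers*.

*Step 1: A vector for each carrier.* Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Arrange the $h(d-t)$ vectors $q^fe_i$, where $t<i\le d$ and $0\le f<h$, in a $t\times k$ array $(v_{ra})$. Fill unused positions with zero. For a large number $\Lambda$ and each label $\ell\in\{0,\dots,p+q-1\}^k$, put

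$$b(r,\ell)=\Lambda e_r+\sum_{a=1}^k\ell_av_{ra}\quad(1\le r\le t),\qquad b(0,\ell)=-d\mathbf 1-\sum_{r=1}^tb(r,\ell).$$

Allocate $N=\lfloor K/((t+1)B)\rfloor$ carriers to each pair $(r,\ell)$, and give them the vector $b_j=b(r,\ell)$. The remaining carriers get $b_j=0$.

*Step 2: The random set.* Fix $\pi$. Choose $w\in\{-d,\dots,d\}^d$ such that utility $0$ for $o$ and utility $w_i$ for $i$ order $\{o,1,\dots,d\}$ strictly as $\pi$ does. Expansion in base $q$ gives $z_1,\dots,z_t\in\{0,\dots,q-1\}^k$ with

$$\sum_{r,a}z_{ra}v_{ra}=\sum_{i>t}(w_i+d)e_i.$$

Draw $\zeta$ uniformly from $\{0,\dots,p-1\}^k$. Then

$$b(0,\zeta)+\sum_{r=1}^t\Big(1+\frac{w_r+d}{\Lambda}\Big)b(r,\zeta+z_r)=w+O(1/\Lambda).\tag{1}$$

Fix $\Lambda$ so that the remainder is below $1/2$ in sup norm for all $w$ and $\zeta$. For each of the $t+1$ pairs appearing in (1), put one of its $N$ carriers, chosen uniformly, in $S$. Then $\Pr(j\in S)\le1/(p^kN)$, which is at most the bound in the lemma.

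*Step 3: The characteristics.* Put $x_o=0$, and give the carriers the standard basis vectors of $\mathbb R^K$. Give the dependent alternative $i$ the vector $x_i=-\tau(b_j(i))_j$, where $\tau>0$. The deficiency is $d$.

For $j\in S$, set $\beta_j=-y_j/\tau$, where $y_j\ge1$ is the coefficient of $b_j$ in (1). Hold the other $\beta_j$ fixed and let $\tau\to0$. The utilities on $S$ tend to $-\infty$, and those of the dependent alternatives tend to the left side of (1). The other $\beta_j$ are the utilities of the carriers outside $S$, so they can be chosen to make the limiting order on $J\setminus S$ agree strictly with $\pi$. There are finitely many pairs $(\pi,S)$, so one small $\tau$ serves for all of them. Apply Lemma 1. ∎

## B Proofs of Theorem 1(ii) and Proposition 2

We use four lemmas. The first converts accuracy on pairs and triples into information about utilities.

**Lemma 3.** *Suppose $\mathcal E(x,\mu)<\delta$. For every $\pi$, there are a random-coefficient ARUM $U$ and an event $A$ such that $|\Pr(A)-\frac12|\le\delta$ and*

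$$\Pr\big(A\,\triangle\,\{U_j>U_l\}\big)\le8\delta\quad\text{whenever }j\succ_\pi l.$$

The second is a form of the classical chamber count. Partition a finite set $I$ into at most $N$ groups, and order the groups independently and uniformly at random. Let $\mathcal C\subset\mathbb R^I$ be the set of vectors that strictly decrease along every group. Let $\sigma$ be a uniformly random permutation of $I$ that preserves each group. Write $\operatorname{Fix}\sigma$ for the space of vectors that are constant on its cycles.

**Lemma 4.** *(a) If $\Omega\subseteq\mathbb R^I$ is open and convex, then $\Pr(\mathcal C\cap\Omega\ne\emptyset)=\Pr(\operatorname{Fix}\sigma\cap\Omega\ne\emptyset)$.*

*(b) If $r\ge1$ is an integer and $W$ is an affine subspace of codimension at least $r$, then*

$$\Pr(\mathcal C\cap W\ne\emptyset)\le\Pr(\sigma\text{ has at least }r\text{ cycles})\le\Big(\frac{eN(1+\log|I|)}{r}\Big)^r.$$

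Given $\pi$, label the alternatives $1,\dots,n$ from best to worst. For $y\in\mathbb R^J$ with distinct coordinates, define

$$a_\pi(y)=\#\{i:y_i<y_{i+1}\},\qquad w_\pi(y)=\sum_{i<j}\frac{\mathbf 1\{y_i<y_j\}}{j-i}.$$

**Lemma 5.** *For $s,w\ge0$, there are at most $n^{3s}e^{3w}$ chambers on which $a_\pi\le s$ and $w_\pi\le w$.*

Lemma 4(b) is too weak when $d$ is of order $\log n$ or smaller, so we also need a nonuniform distribution on rankings. Let $m=2d^{18}$. Call the first $m/2$ and the last $m/2$ alternatives of $\pi$ *outer*, and the others *inner*. Let $O_\pi(s)$ be the open set of vectors $y$ with distinct coordinates such that:

1. $y$ orders the outer alternatives as $\pi$ does;
2. $y_{n-m/2+1}<y_j<y_{m/2}$ for all but at most $s$ inner alternatives $j$;
3. $a_\pi(y)\le s$.

**Lemma 6.** *There is a universal $d_0$ with the following property. If $d\ge d_0$, $n\ge m+d$, and $0\le s\le d/8$, then some distribution $\nu$ on rankings satisfies*

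$$\nu\{\pi:(L+\xi)\cap O_\pi(s)\ne\emptyset\}\le n^{2s}d^{-d/6}\qquad\text{for every }\xi\in\mathbb R^J.$$

### B.1 Proof of Proposition 2

Suppose $\mathcal E(x,\mu)<\delta=1/(160n)$. Put $\gamma=8(n-1)\delta$, so that $\gamma+\delta<1/20$. Choose $z\in L^\perp\setminus\{0\}$; its coordinates sum to zero. Consider the rankings that put every $j$ with $z_j>0$ above every $l$ with $z_l<0$. Since $n\ge3$, there are at least two. For each of them, $z\cdot u>0$ on $\mathcal C_\pi$.

Fix such a $\pi$ and apply Lemma 3 to its adjacent pairs. Outside an event of probability at most $\gamma$, we have $U\in\mathcal C_\pi$ on $A$ and $U\in-\mathcal C_\pi$ on $A^c$. Because $z\cdot U=z\cdot(\eta+\varepsilon)$, the half-space

$$\Theta_\pi=\{\varepsilon:z\cdot(\eta+\varepsilon)>0\}$$

has $\mu$-measure between $9/20$ and $11/20$.

By independence of $\beta$ and $\varepsilon$, some $v\in\eta+L$ satisfies $\Pr(v+\varepsilon\notin\mathcal C_\pi\cup-\mathcal C_\pi)\le\gamma$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Outside an event of probability at most $2\gamma$,

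$$\varepsilon\in\Theta_\pi,\ \varepsilon'\notin\Theta_\pi\quad\Longrightarrow\quad\varepsilon-\varepsilon'=(v+\varepsilon)-(v+\varepsilon')\in\mathcal C_\pi.$$

Now take two such rankings. Their half-spaces are nested. Thus $\varepsilon$ lies in both and $\varepsilon'$ in neither with probability at least $(9/20)^2>4\gamma$. With positive probability, $\varepsilon-\varepsilon'$ then lies in two different chambers, which is impossible. ∎

### B.2 Proof of Theorem 1(ii)

By Proposition 2, we may assume that $d$ exceeds a large universal constant and that $n\psi=d\log d/\log n$. Suppose $\mathcal E(x,\mu)<\delta=10^{-4}\psi$. Put $s=200\delta n$, so that $s\le d/50$ and $n^s=d^{d/50}$.

For each $\pi$, take $(U,A)$ from Lemma 3 and an independent copy $(U',A')$. Put $Y=U-U'$ and $F=A\setminus A'$. The fixed effects cancel, so $Y\in L+\xi$ with $\xi=\varepsilon-\varepsilon'$. The law of $\xi$ does not depend on $\pi$. The coordinates of $Y$ are almost surely distinct, and

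$$\Pr(F)\ge\tfrac14-\delta^2\ge0.24,\qquad\Pr(F\cap\{Y_j<Y_l\})\le8\delta\quad(j\succ_\pi l).\tag{2}$$

*Case 1: $d\ge(\log n)^2$.* Say that a chamber is *near* $\pi$ if $a_\pi\le s$ and $w_\pi\le s\log n$ on it. We have $\sum_{i<j}1/(j-i)\le n\log n$. By (2) and Markov's inequality, $Y$ lies in a chamber near $\pi$ with probability at least $0.24-0.04-0.04$. So, for every $\pi$, the space $L+\xi$ meets a chamber near $\pi$ with probability at least $0.16$.

For fixed $\xi$, Lemma 4(b) bounds the fraction of chambers that meet $L+\xi$ by $(e(1+\log n)/d)^d\le d^{-d/3}$. By Lemma 5 and symmetry under relabeling, each chamber is near at most $n^{6s}$ rankings. Averaging over uniform $\pi$ gives

$$0.16\le d^{6d/50-d/3},$$

which is false for large $d$.

*Case 2: $d<(\log n)^2$.* Now $n>e^{\sqrt d}$, so $n\ge m+d$ and $8\delta m\le0.02$ for large $d$. By (2), the probabilities that $F$ occurs and $Y$ violates conditions 1, 2, and 3 are at most $0.02$, $0.08$, and $0.04$, respectively. Hence $L+\xi$ meets $O_\pi(s)$ with probability at least $0.1$, for every $\pi$. Averaging over the distribution in Lemma 6 gives

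$$0.1\le d^{2d/50-d/6},$$

which is again false. ∎

### B.3 Proof of Lemma 3

Choose $U$ within distance $\delta$ of the equal mixture of $\pi$ and its reverse. Label the alternatives from best to worst, and put $A_{ij}=\{U_i>U_j\}$. Each $A_{ij}$ has probability within $\delta$ of $\frac12$.

For $i<j<l$, the event $A_{ij}\cap A_{il}$ is the choice of $i$ from $\{i,j,l\}$. It has probability at least $\frac12-\delta$, so $\Pr(A_{ij}\triangle A_{il})\le4\delta$. Considering the choice of $l$ gives $\Pr(A_{il}\triangle A_{jl})\le4\delta$ in the same way. Take $A=A_{1n}$, and pass from $A_{ij}$ to $A_{in}$ to $A_{1n}$. ∎

### B.4 Proof of Lemma 4

We use the following formula of Zaslavsky (1977). For a finite hyperplane arrangement and an open convex set $\Omega$, the number of regions meeting $\Omega$ is the sum of the absolute Möbius values of the flats meeting $\Omega$. (It follows by Möbius inversion from Euler's relation on the intersection of each flat with $\Omega$.)

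Apply it to the hyperplanes $u_i=u_j$ with $i$ and $j$ in the same group. A flat corresponds to a partition refining the groups, and its absolute Möbius value is the product of $(|B|-1)!$ over the blocks $B$. This is the number of permutations whose cycles are those blocks. There are as many regions in total as there are group-preserving permutations, so (a) follows.

For (b), select a point of $W$ in each region that meets $W$. A small generic translation keeps these points in their regions and makes $W$ miss every $\operatorname{Fix}\sigma$ of dimension less than $r$. Applying (a) to a small open neighborhood of the convex hull of the translated points gives the first inequality.

The number of cycles is a sum of independent Bernoulli variables with total mean $\lambda\le N(1+\log|I|)$. It is therefore at least $r$ with probability at most $\lambda^r/r!\le(e\lambda/r)^r$. ∎

### B.5 Proof of Lemma 5

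For $i\in R\subseteq\{1,\dots,n\}$, put

$$p_R(i)=\prod_{l\in R,\ l<i}\frac{i-l-1}{i-l}\ \prod_{l\notin R,\ i<l\le n}\frac{l-i}{l-i+1}\ \ge0.$$

Since $\prod_{l=i+1}^n\frac{l-i+1}{l-i}=n+1-i$, the number $p_R(i)$ is the residue at $i$ of

$$f(t)=\frac1{t-n-1}\prod_{l\in R}\frac{t-l-1}{t-l}.$$

The residue at $n+1$ is nonnegative. All the residues sum to one, because $tf(t)\to1$ at infinity. Hence

$$\sum_{i\in R}p_R(i)\le1.\tag{3}$$

Describe a chamber by listing the alternatives in decreasing order of $y$. At the step that lists $i$, let $R$ be the set not yet listed, including $i$. Call the step *exceptional* if $i-1\in R$. There are $a_\pi(y)$ exceptional steps. At any other step,

$$p_R(i)\ge\exp\Big(-\sum_{l\in R,\ l<i}\frac2{i-l}-\sum_{l\notin R,\ l>i}\frac1{l-i}\Big).$$

Every pair in these sums is counted by $w_\pi(y)$. Over all steps, it appears at most once in each of the two sums. If $w_\pi(y)\le w$, the product of $p_R(i)$ over the nonexceptional steps is therefore at least $e^{-3w}$.

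The times and alternatives of at most $s$ exceptional steps can be specified in at most $(n^2+1)^s\le n^{3s}$ ways. For each specification, repeated use of (3) shows that the products, summed over all compatible lists, total at most one. Each specification thus accounts for at most $e^{3w}$ of the chambers in question. ∎

### B.6 Proof of Lemma 6

Throughout, $d$ is sufficiently large. Write $L=\ker G$, where $G$ has $d$ rows, rank $d$, and columns $g_j$ summing to zero.

We may assume that any $d$ columns are linearly independent. Indeed, take such matrices $G_k\to G$, also with columns summing to zero, and a limit point $\nu$ of the corresponding distributions. If $L+\xi$ meets the open set $O_\pi(s)$, then so does $\ker G_k+\xi$ for large $k$. The bound therefore passes to $\nu$.

*Step 1: The distribution.* Successively select $m/d+1$ disjoint sets of $d$ columns, each maximizing the absolute determinant among the columns still available. Let $H$ be the union of the first $m/d$ sets, and put $Q=J\setminus H$. Change coordinates so that the last selected set is the standard basis of $\mathbb R^d$.

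By Cramer's rule, $\|g_j\|_\infty\le1$ for $j\in Q$. Also, each standard basis vector is a combination of the columns of any selected set with coefficients in $[-1,1]$. For every Euclidean unit vector $\theta$, each selected set thus contains a column with $|\theta\cdot g_j|\ge d^{-3/2}$. Consequently

$$H_\theta=\{j\in H:|\theta\cdot g_j|\ge d^{-2}\}\quad\text{has at least }m/d\text{ elements}.\tag{4}$$

The Steinitz lemma (Grinberg and Sevastyanov, 1980) states that zero-sum vectors of norm at most one, in any $d$-dimensional normed space, can be ordered so that all partial sums have norm at most $d$. Let $\bar g$ be the average of the $g_j$ over $Q$. We can then order $Q$ so that the partial sums of $g_j-\bar g$ have Euclidean norm at most $2d^{3/2}$.

To draw $\pi\sim\nu$, split $H$ uniformly into equal halves $H^+$ and $H^-$, and order each half uniformly. Rank $H^+$ first, then $Q$ in the order just chosen, and then $H^-$.

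*Step 2: Removing the inner alternatives.* Suppose $y\in(L+\xi)\cap O_\pi(s)$. An increasing affine transformation of its coordinates gives a vector $u$ with $Gu\in\mathbb RG\xi$, with $u\ge1$ on $H^+$, and with $u\le0$ on $H^-$. Moreover, $0<u<1$ on $Q\setminus S$ for some $S\subseteq Q$ with $|S|\le s$.

On $Q$, let $\hat u$ be $u$ truncated to $[0,1]$. It rises at most $s$ times along $Q$, so its total variation is at most $2s+1$. Summation by parts gives

$$\Big\|\sum_{j\in Q}\hat u_j(g_j-\bar g)\Big\|\le2d^{3/2}(2s+1)<d^3.$$

Let $V$ be the span of $G\xi$, $\bar g$, and $\{g_j:j\in S\}$, so that $\dim V\le s+2\le d/4$. The restriction of $u$ to $H$ lies in the open convex set

$$\Omega=\Big\{u\in\mathbb R^H:\ u>\tfrac23\text{ on }H^+,\ \ u<\tfrac13\text{ on }H^-,\ \ \operatorname{dist}\Big(\sum_{j\in H}u_jg_j,\,V\Big)<d^3\Big\}.$$

There are at most $n^{2s}$ choices of $S$. Fix one, and let $\sigma$ be a uniform permutation preserving the random halves. By Lemma 4(a), applied conditionally on the halves, it suffices to prove

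$$\Pr(\operatorname{Fix}\sigma\cap\Omega\ne\emptyset)\le d^{-d/6}.\tag{5}$$

*Step 3: Two long cycles.* By Lemma 4(b), $\sigma$ has at least $d/4$ cycles with probability at most $d^{-d/5}$. Suppose it has fewer. Let $Z^+$ and $Z^-$ be longest cycles in $H^+$ and $H^-$, with ties broken uniformly at random, and put $Z=Z^+\cup Z^-$. Each of $Z^+$ and $Z^-$ has at least $2m/d$ elements.

The joint law of these objects is invariant under relabeling $H$. Thus $Z$ is uniform given its size. Given $Z$, the other cycles, and $|Z^+|$, the set $Z^+$ is a uniform subset of $Z$ of that size.

Call $Z$ *rich* if $|Z\cap H_\theta|\ge m/d^2$ for every unit vector $\theta$. By (4), each such intersection has mean size at least $4m/d^2$. The Chernoff bound, which holds for sampling without replacement (Hoeffding, 1963), gives failure probability at most $\exp(-m/(2d^2))$ for one $H_\theta$. Each $H_\theta$ is cut out by a union of two half-spaces, so the Sauer–Shelah lemma bounds the number of distinct sets $H_\theta$ by $(m+1)^{2d+2}$. Hence $Z$ fails to be rich with probability at most $d^{-d}$.

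Condition on a rich $Z$, the other cycles, and $|Z^+|$. Let $V'$ be spanned by $V$, the sum of the $g_j$ over $Z$, and their sums over each of the other cycles. Then $r=\dim V'^\perp\ge d/2$. Let $h_j$ be the orthogonal projection of $g_j$ on $V'^\perp$.

A vector in $\operatorname{Fix}\sigma\cap\Omega$ takes values on $Z^+$ and $Z^-$ that differ by more than $1/3$. Its existence therefore implies

$$\Big\|\sum_{j\in Z^+}h_j\Big\|<3d^3.\tag{6}$$

*Step 4: Event (6) is unlikely.* Put $T=m/d^3=2d^{15}$. We can extract $T$ disjoint sequences of $r$ elements of $Z$ in which each $h_j$ is at distance at least $d^{-2}$ from the span of its predecessors. To extend a sequence, take a unit vector $\theta\in V'^\perp$ orthogonal to its current terms. Fewer than $Td=m/d^2$ elements have been used, so richness supplies an unused element of $Z\cap H_\theta$.

Let $p=|Z^+|/|Z|$, so that $p(1-p)\ge1/d$. Put $X=\sum_{j\in Z}\chi_jh_j$, where the $\chi_j$ are independent Bernoulli variables with mean $p$. The most likely value of $\sum\chi_j$ is $|Z^+|$, and it has probability at least $1/(m+1)$. Thus (6) has probability at most $(m+1)\Pr(\|X\|<3d^3)$.

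Let $\zeta$ be an independent centered Gaussian vector in $V'^\perp$ with covariance $(3d^3)^{-2}$ times the identity. Since $|1-p+pe^{\mathrm it}|\le\exp(-(1-\cos t)/d)$,

$$\Pr(\|X\|<3d^3)\le2\,\mathbb Ee^{-\|X\|^2/(18d^6)}=2\,\mathbb Ee^{\mathrm i\zeta\cdot X}\le2\,\mathbb E\prod_{j\in Z}e^{-(1-\cos\zeta\cdot h_j)/d}.$$

Drop the factors outside the $T$ sequences and apply Hölder's inequality. The last expectation is at most the maximum, over the sequences, of

$$\mathbb E\prod_{j\text{ in the sequence}}e^{-(T/d)(1-\cos\zeta\cdot h_j)}.$$

Given the preceding inner products in the sequence, $\zeta\cdot h_j$ is Gaussian with standard deviation at least $1/(3d^5)$. A unimodal density reduced modulo $2\pi$ is bounded by its maximum plus $1/(2\pi)$, and here this is at most $2d^5$. Using $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, the conditional expectation of each factor is at most $8d^5\sqrt{d/T}\le1/d$. So (6) has probability at most $2(m+1)d^{-d/2}$.

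The probability in (5) is therefore at most $d^{-d/5}+d^{-d}+2(m+1)d^{-d/2}\le d^{-d/6}$. ∎

## C Proofs of Theorem 1(iii) and Corollary 1

Put $\alpha=\log d/\log n$. Under the hypothesis of (iii), $n\psi=\alpha d$ for large $n$, and $\alpha d\to\infty$. It suffices to prove each bound along subsequences on which $\alpha$ and $d/n$ converge.

### C.1 The Upper Bound

If $\alpha\to1$, Proposition 1 suffices. Otherwise, fix an integer $h$ with $h(1-\lim\alpha)>3$, and apply Lemma 2 with

$$q=\lceil(2d+1)^{1/h}\rceil,\quad p=q\lceil\log n\rceil^2,\quad k=\Big\lfloor\frac{\log(n/d)}{\log(p+q)}\Big\rfloor-1,\quad t=\Big\lceil\frac{hd}{k+h}\Big\rceil.$$

We have $\log(p+q)=(1+o(1))(\log d)/h$. Hence $k\ge1$ for large $n$, and $k+h\ge(h-2-o(1))/\alpha$. Also, $(1+q/p)^k\to1$, $K\sim n$, and $(t+1)B\le2n/(p+q)=o(n)$. The error is therefore at most

$$(1+o(1))\frac{t+1}{n}\le\Big(\frac h{h-2}+o(1)\Big)\psi.$$

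Since $h$ can be arbitrarily large, the upper bound follows. ∎

### C.2 The Lower Bound

Take any sequence of characteristics of deficiency $d$ and any sequence of shock distributions in $\mathcal M$.

*The target.* Fix an integer $M\ge2$; constants below may depend on it. Set aside $M$ alternatives $f_1,\dots,f_M$. Divide the others into equal cells $J_p$, indexed by $p\in\{0,\dots,M^3\}^M$, with $O(1)$ alternatives left over. Let $J'$ be the union of the cells, and put $I=J'\times\{1,\dots,M\}$.

The ranking $\pi_t$ puts $f_t$ first. It then lists the cells in decreasing order of $p_t$, breaking ties between cells in a fixed way, and puts all remaining alternatives last. The orders within cells are uniform and independent across cells and across $t$. The target is $\rho=\frac1M\sum_t\rho^{\pi_t}$.

Suppose $\mathcal E(x,\mu)<\delta$. For each realization of the orders, choose a model $U$ within distance $\delta$ of the target. Call $(j,t)\in I$ a *record* for $U$ if $U_j>U_l$ for every $l$ in the cell of $j$ that $\pi_t$ ranks below $j$.

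*The test sets.* Draw $p$ uniformly from $\{0,\dots,M^3-1\}^M$. For each $t$, draw $j_t$ uniformly from $J_{p+e_t}$. Let $D$ consist, for all $t$, of $j_t$ and the elements of its cell that $\pi_t$ ranks below it. Then $\pi_t$ chooses $j_t$ from $D$, so $\rho(D,\cdot)$ is uniform on $\{j_1,\dots,j_M\}$.

Each $j_t$ is uniform on a set of $n_0\ge(1-M^{-2})|J'|$ alternatives. Let $I_0$ be the set of possible pairs $(j_t,t)$. Then $|I\setminus I_0|\le n/M$.

*Independent copies.* If $U^1,\dots,U^k$ are independent copies of $U$, then

$$(U^1,\dots,U^k)\in W_k+(\varepsilon^1,\dots,\varepsilon^k),\qquad\dim W_k=kn-(k-1)d,\tag{7}$$

where $W_k=\{(\eta+v^1,\dots,\eta+v^k):\eta\in\mathbb R^J,\ v^i\in L\}$. Neither $W_k$ nor the law of the shocks depends on the orders.

**Case 1: $d/n\to0$.** Fix $\theta\in(0,1)$ and take $\delta=\theta^2\frac{M-1}{M+2}\psi$, which tends to zero. We derive a contradiction for large $n$. Letting $\theta\to1$ and $M\to\infty$ then proves the bound.

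Fix the orders. Let $F_t$ be the event that $U$ chooses $f_t$ from $J$. For $(j,t)\in I$, let $R_{jt}$ be the event that $U_j>U_l$ for all $l\in J$ that $\pi_t$ ranks below $j$. Accuracy gives

$$\Pr(R_{jt})\ge\frac1M-\delta,\qquad\Pr\Big(\bigcup_{t'\ne t}F_{t'}\Big)\ge1-\frac1M-\delta.$$

Both $R_{jt}$ and $F_t$ are disjoint from this union. Hence

$$\Pr(F_t\setminus R_{jt})\le2\delta.\tag{8}$$

Let $\hat F_t$ be the intersection of $F_t$ with the events $R_{jt}$ for which $j$ is $\pi_t$-last in its cell. There are $O(1)$ cells, so $\Pr(\hat F_t)=1/M+O(\delta)$.

On $\hat F_t$, the choice from a test set lies in $J_{p+e_t}$. Unless $(j_t,t)$ is a record, it therefore lies outside $\{j_1,\dots,j_M\}$. Choices outside that set have probability at most $\delta$, and the events $\hat F_t$ are disjoint. Average over the test sets for the pairs in $I_0$, and use (8) for the other pairs. This gives

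$$\sum_{(j,t)\in I}\Pr\big(\hat F_t\text{ occurs and }(j,t)\text{ is not a record}\big)\le\delta n_0+2\delta\frac nM\le\frac{M+2}M\,\delta n.$$

Take $M$ independent copies, and condition on $\hat F_t$ occurring in copy $t$ for every $t$. The expected number of pairs $(j,t)$ that are not records for $U^t$ is then at most $(\theta^2+o(1))(M-1)\alpha d$. Put $s=\lfloor\theta(M-1)\alpha d\rfloor$. By Markov's inequality, there are at most $s$ such pairs with unconditional probability at least

$$(1-\theta-o(1))M^{-M},\tag{9}$$

uniformly over the orders.

When there are at most $s$ such pairs, we can delete exactly $s$ coordinates of $(U^t_j)_{(j,t)\in I}$ so that the rest decrease along the order of each cell, for each $t$. Fix the shocks and the deleted coordinates. By (7), the remaining vector lies in a fixed affine subspace of codimension at least

$$r=|I|-s-\dim W_M=(M-1)d-s-O(1).$$

Since $\alpha\le1$ and $\theta<1$, this number has order $d$. By Lemma 4(b), the probability over the orders that such a deletion is possible is at most $\binom{Mn}{s}(O(\log n)/r)^r$. We have $\log s\ge\log d-\log\log n-O(1)$, so the logarithm of this bound is at most

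$$s\log n-(s+r)\log d+O(d\log\log n)=-(1-\theta-o(1))(M-1)\,d\log d.$$

The probability tends to zero uniformly in the shocks. This contradicts (9).

**Case 2: $d/n\to\kappa>0$.** Now $\psi\to\kappa$. Let $\delta$ be a constant with $\mathcal E(x,\mu)<\delta$ for infinitely many $n$. We show that $\delta\ge\kappa$. Take $M=k^2$ with $k\ge2$.

Fix the orders, and let $q_{jt}$ be the minimum of $1/M$ and the probability that $(j,t)$ is a record. The alternative $j_t$ is chosen from a test set only if $(j_t,t)$ is a record. Two distributions within total variation distance $\delta$ share mass at least $1-\delta$, so $\sum_tq_{j_tt}\ge1-\delta$. Averaging over the test sets gives $\sum_Iq_{jt}\ge(1-\delta)n_0$.

Let $X$ count the pairs that are records for at least one of $k$ independent copies. For $0\le q\le k^{-2}$ we have $1-(1-q)^k\ge(k-1)q$. Hence

$$\mathbb EX\ge(k-1)(1-\delta)n_0.\tag{10}$$

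Fix the shocks and $\gamma>0$. If $X\ge\dim W_k+\gamma n$, assign each counted pair $(j,t)$ to a copy $i(j,t)$ for which it is a record. There are at most $(k+1)^{Mn}$ possible partial assignments of this kind.

For a fixed assignment, (7) places the vector $(U_j^{i(j,t)})$ in a fixed affine subspace of codimension at least $\gamma n$. Group its coordinates by cell, ranking, and copy. There are $O(1)$ groups, their induced orders are independent and uniform, and the vector must decrease along each. By Lemma 4(b), the probability over the orders is at most $(O(\log n)/n)^{\gamma n}$. The sum over all assignments tends to zero, uniformly in the shocks.

Since $X\le Mn$ and $\gamma$ is arbitrary, the average of $\mathbb EX$ over the orders is at most $kn-(k-1)d+o(n)$. Comparison with (10) gives

$$(1-\delta)(1-k^{-4})\le1-\kappa+\frac1{k-1}.$$

Letting $k\to\infty$ yields $\delta\ge\kappa$. ∎

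### C.3 Proof of Corollary 1

By Proposition 1, $K=\lceil(1-\delta)n\rceil+1$ suffices for large $n$, without fixed effects. Conversely, suppose $K\le(1-\delta-\gamma)n$ along a subsequence, with $\gamma>0$. Then $d\ge(\delta+\gamma)n-1$, and Theorem 1(iii) gives $\mathcal E_0\ge\mathcal E\ge\delta+\gamma-o(1)$. ∎

## References

Arvanitakis, D., V. Chatziafratis, and Y. Luo (2026). Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

Chang, H., Y. Narita, and K. Saito (2022, revised 2026). Approximating choice data by discrete choice models. arXiv:2205.01882.

Chierichetti, F., R. Kumar, and A. Tomkins (2021). Light RUMs. *Proceedings of ICML*, PMLR 139, 1888–1897.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics* 15, 434–439.

Dorpalen-Barry, G., J. S. Kim, and V. Reiner (2022). Whitney numbers for poset cones. *Order* 39. arXiv:1906.00036.

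Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 225–232.

Grinberg, V. S., and S. V. Sevastyanov (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 125–126.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 197–211.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Kabluchko, Z., V. Vysotsky, and D. Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis* 27, 880–918.

Kerov, S. V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. *Functional Analysis and Its Applications* 27, 104–117.

McFadden, D., and K. Train (2000). Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15, 447–470.

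Norets, A., and S. Takahashi (2013). On the surjectivity of the mapping between utilities and choice probabilities. *Quantitative Economics* 4, 149–155.

Thorburn, L., M. Polukarov, and C. Ventre (2023). Error in the Euclidean preference model. *Proceedings of IJCAI*. arXiv:2208.08160.

Zaslavsky, T. (1977). A combinatorial analysis of topological dissections. *Advances in Mathematics* 25, 267–285.
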